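# Spike-Triggered Inhibition Supports Posterior Sampling and Expectation Maximization in Decomposable Networks of Winner-Take-All Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-based Expectation Maximization explains how spike-timing-dependent plasticity (STDP) lets one winner-take-all circuit learn a mixture model, provided that inhibition makes the output rate independent of the input. We show that plain spike-triggered inhibition, which violates this condition, supports a more general computation.

Consider Poisson neurons with an exponential rate function, rectangular postsynaptic potentials, and undelayed inhibitory potentials of any amplitude $J$. Up to a known factor, $\exp(J\cdot\text{spike count})$ is an exactly unbiased estimate of the likelihood ratio of the input against background noise. Reading the spikes backwards in time samples the posterior over hidden causes, with a Kullback-Leibler error of at most $J$ per inferred cause, for every input and all weights. This holds for one circuit that receives unsegmented spike patterns. It also holds, with polynomially many spikes, for decomposable networks of circuits that represent sum-product networks or hidden semi-Markov models. For decaying potentials in which inhibition outlasts excitation, the same error bound holds relative to a variational posterior.

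For independent episodes of bounded input, with suitably decreasing $J$ and learning rate, STDP weighted by the backward read-out converges almost surely to the stationary points of the regularized log-likelihood, or of its variational bound. In a single circuit this weighting is local and online: every output spike erases a fraction of the recent synaptic changes. Without erasure, the rate equations of learning can lack any stable equilibrium.

## Author Summary

Theories of Bayesian learning in cortical circuits often assume that inhibition normalizes activity perfectly. Real interneurons only see spikes, so a stimulus that fits a circuit well evokes more of them. We prove in an idealized model that these extra spikes carry what other circuits need: their number measures the logarithm of the evidence. Circuits can therefore be composed into deep and temporal probabilistic models, and STDP can fit these models if it discounts superseded spikes.

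## Introduction

Nessler, Pfeiffer, Buesing and Maass [1] showed that STDP in a stochastic winner-take-all (WTA) circuit performs online Expectation Maximization (EM) for a single hidden cause. They proposed networks of such circuits as a model of cortical computation, and identified three obstacles on the way there.

1. **Inhibition.** The output rate weights the inputs that STDP sees, so it had to be independent of the input. The inhibition that guarantees this must read membrane potentials. Whether learning converges otherwise, and which mechanism could cope with the resulting positive feedback, was left open.
2. **Time.** Their proof treats independent binary input vectors. It does not cover the additive, decaying potentials of their simulations, or patterns embedded in noise at unknown times.
3. **Networks.** They suggested that coupled circuits would resemble sum-product networks [2], but did not analyze the coupling.

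We address all three by dropping the requirement of normalization. If each output spike adds an inhibitory postsynaptic potential (IPSP) of amplitude $J$, the spike count becomes a logarithmic register for the evidence. A downstream neuron multiplies evidence by adding the spikes of several circuits. A WTA circuit sums evidence over its neurons through its own inhibition.

Theorem 1 makes this precise for networks whose product operations combine disjoint subnetworks. It is exact for rectangular potentials and variational for decaying ones, and its error bound involves neither the input dimension nor a mixing time. Theorem 2 shows that the plasticity rules of [1], applied with a credit for each spike, converge to stationary points of the resulting objective. As in [1], we do not claim that the global optimum is reached. Two elementary propositions show what can go wrong with uncorrected STDP and with normalized output codes.

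## Results

### Definition of the network model

An *episode* is a time interval $[0,T]$. The input $\mathbf y$ consists of finitely many spike trains on $[-\sigma,T]$, with finitely many spikes. It is compared with a *background* in which line $i$ fires as a Poisson process of bounded rate $\lambda_i(t)$. The kernels $K_j$ and $\kappa$ below vanish beyond $\sigma$.

A sensory synapse $j$ listens to a line $i(j)$. It has a weight $w_j$ and an excitatory postsynaptic potential (EPSP) of shape $K_j\ge0$. One line may reach a neuron through several synapses with different delays. We write the summed EPSPs as $\sum_fK_j(t-t_f)=m_jy_j(t)$, where $m_j>0$ is the background mean of this sum. We assume that $m_j$ is constant over the times at which the neuron can fire. The drive of neuron $k$ is

$$u_k(t)=w_{k0}+\sum_{j\text{ on }k}m_j\big(w_jy_j(t)-e^{w_j}+1\big).\tag1$$

The constant terms take the place of the weight normalization in [1]. The priors $\pi_k=e^{w_{k0}}$ sum to one in each circuit.

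**A single circuit.** Starting from rest at time 0, neuron $k$ fires at rate

$$r_k(t)=\frac{g(t)}{e^J-1}\,e^{u_k(t)-I(t)},\qquad I(t)=J\sum_{t_f<t}\kappa(t-t_f).\tag2$$

The sum runs over all spikes of the circuit, $J>0$, and $g$ is a fixed gain. The IPSP shape $\kappa:(0,\infty)\to[0,1]$ is nonincreasing and left-continuous.

We regard $\kappa$ as the tail of a random duration. For $U$ uniform on $(0,1)$, let $S=\sup\{x:\kappa(x)\ge U\}$, with $S=0$ if there is no such $x$. Then $\Pr(S\ge x)=\kappa(x)$.

**Networks of circuits.** A network is a finite set $V$ of circuits, called modules, with an output module $o$. Each neuron $k$ has its own shape $\kappa_k$, duration $S_k$, and set $\mathrm{ch}(k)$ of *source* modules. Let $N_v(t)$ count the spikes of module $v$ strictly before $t$. A neuron $k\in v$ fires at rate

$$r_k(t)=\frac{g_k(t)}{e^J-1}\exp\Big(u_k(t)+J\sum_{c\in\mathrm{ch}(k)}E_UN_c(t-S_k)-JN_v(t)\Big).\tag3$$

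The exponent is linear in the spike trains. Each spike inhibits its own module by $J$ and excites its target neurons by $J(1-\kappa_k)$, and both effects last until the episode ends. If a module is its own source, they cancel except for the transient $-J\kappa_k$. Eq. (2) is the case of one such module with a common $\kappa$.

The gains are set by bounded functions $\rho_v(t)\ge0$ that do not depend on the input. With $H_v(t)=\int_0^{\max(t,0)}\rho_v$,

$$g_k(t)=\rho_v(t)\exp\Big(H_v(t)-\sum_{c\in\mathrm{ch}(k)}E_UH_c(t-S_k)\Big).$$

For a single circuit with constant $\rho$, the gain is constant after time $\sigma$. We write $H=H_o(T)$ and $Z_k=g_ke^{u_k}$.

We assume throughout:

- **(A1)** The EPSP shapes from any one line onto neuron $k$ sum to at most $\kappa_k$.
- **(A2)** The network is *decomposable*: distinct sources of a neuron share no upstream module and no upstream input line. A module counts as upstream of itself.
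- **(A3)** For some $s_0>0$, every closed path of source connections uses a neuron with $\kappa_k=1$ on $(0,s_0]$.

We call the potentials *rectangular* if all $K_j$ and $\kappa_k$ take only the values 0 and 1. The assumptions also allow truncated $\alpha$-shaped EPSPs under an IPSP with a short plateau and a slower decay.

### Generative probabilistic model

The network defines a prior over *explanations* $\xi$. These are trees of hidden events, generated backwards in time from the call $(o,T)$.

To answer a call $(v,t)$, take the last point $s$ in $(0,t)$ of a Poisson process of rate $\rho_v$. If there is none, the call returns nothing. Otherwise, choose $k\in v$ with probability $\pi_k$, draw a fresh uniform $U$, and record the *event* $(k,s,U)$. Then call $(c,s-S_k(U))$ for each source $c$ of $k$.

The input lines fire as Poisson processes at their background rates, except where an event changes them. For each synapse $j$ of $k$, the event multiplies the rate of line $i(j)$ by $e^{w_j}$ at the times $s-x$ for which

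$$K_{<j}(x)<U\le K_{<j}(x)+K_j(x).$$

Here $K_{<j}$ is the sum of the shapes of the lower-numbered synapses from the same line onto $k$. For rectangular potentials this window is just the support of the EPSP.

Let $\Lambda(\mathbf y)$ be the likelihood ratio of this model against the background. Let $n$ be the largest possible number of events in an explanation. We show in Methods that $n\le|V|(1+T/s_0)$.

Three cases illustrate the scope of the model.

- **Patterns in noise.** A single circuit describes non-overlapping spatio-temporal patterns at unknown times, as in Example 4 of [1].
- **Hidden semi-Markov models.** If each neuron has one source, the modules are hidden states and the neurons are transitions. Each transition emits a pattern, and background intervals separate the patterns.
- **Sum-product networks.** Let the network be feed-forward, and let each module be active ($\rho_v>0$) in one time slot after the slots of its sources. Neurons with sources have $S_k=0$. The other neurons have rectangular EPSPs that cover a stimulus presented before time 0. Modules are then sum nodes and neurons are product nodes. Each sum node has one extra branch, of probability $e^{-H_v(T)}$, that leaves its inputs as background.

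**A variational posterior.** Define $Y_v(t)=1$ for $t\le0$, and otherwise

$$Y_v(t)=1+\int_0^t\sum_{k\in v}Z_k(s)\exp\Big(\sum_{c\in\mathrm{ch}(k)}E_U\log Y_c(s-S_k)\Big)ds.\tag4$$

Put $F(\mathbf y)=\log Y_o(T)-H$.

Let $P$ be the following law of explanations. A call $(v,t)$ returns nothing with probability $1/Y_v(t)$. It returns $(k,s)$ with density equal to the corresponding integrand of (4) divided by $Y_v(t)$. The variables $U$ remain fresh and uniform. Let $\bar n\le n$ be the mean number of events under $P$.

### Spike-based Bayesian computation

A spike train is decoded by a **backward read-out** that starts with the call $(o,T)$. To answer a call $(v,t)$, go backwards through the spikes of module $v$ before $t$. Accept each with probability $1-e^{-J}$, and stop at the first acceptance. If the accepted spike was fired by neuron $k$ at time $s$, draw $U$, record $(k,s,U)$, and call the sources at time $s-S_k(U)$.

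This procedure uses neither the weights nor the input. Let $Q$ be the law of the resulting explanation, including the randomness of the spikes.

**Theorem 1.** *Assume (A1)–(A3), and let $\varepsilon=\log\frac{e^J-1}{J}$, so that $\varepsilon\le J$. For every input, all weights and every $J>0$:*

**(a)** $\;F-\bar n\varepsilon\le J\,EN_o(T)-H\le F\le\log\Lambda$.

**(b)** $\;\mathrm{KL}(Q\,\|\,P)\le\bar n\varepsilon$, *and* $\mathrm{KL}(P\,\|\,\text{posterior})=\log\Lambda-F$.

**(c)** *For rectangular potentials, $P$ is the exact posterior, $F=\log\Lambda$, and*

$$E\,e^{JN_o(T)}=e^H\Lambda(\mathbf y).\tag5$$

The mechanism is easiest to see in a single circuit with an IPSP of length $\sigma$. Each spike multiplies $X=e^{JN}$ by $e^J$, and the inhibition multiplies the rate by $X(t-\sigma)/X(t)$. The factors $X(t)$ cancel, leaving

$$\frac{d}{dt}EX(t)=\sum_kZ_k(t)\,EX(t-\sigma).$$

This linear equation is the forward recursion that sums over all placements of non-overlapping patterns.

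In case (c), a single trial already measures the log-likelihood. By (a) and (5), the error $z=JN_o(T)-H-\log\Lambda$ satisfies $E[e^z-1-z]\le\bar n\varepsilon$.

The theorem also bounds the cost. Suppose all $w_j\le w_{\max}$, with $w_{\max}\ge0$. Let $|\mathbf y|$ be the number of input spikes and $|\lambda|$ its background mean. Since the windows of an explanation are disjoint, $\log\Lambda\le w_{\max}|\mathbf y|+|\lambda|$. Apply (a) with each module in turn as the output, and choose $J=d/n$. Then $\mathrm{KL}(Q\|P)\le d$, and

$$E[\text{total number of spikes}]\le\frac{n|V|}{d}\Big(\max_vH_v(T)+w_{\max}|\mathbf y|+|\lambda|\Big).\tag6$$

### STDP with erasure approximates Expectation Maximization

The *credit* $\beta_f$ of a spike is the probability, given all spike trains, that the read-out accepts it. Write $\mu_j=e^{w_j}$. The parameters $\theta=(\mu,\pi)$ are held fixed during an episode and then changed by

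$$\begin{aligned}\Delta\mu_j&=\eta\Big[\sum_{f\text{ of }k}\beta_f\big(y_j(t_f)-\mu_j\big)+\alpha(1-\mu_j)\Big],\\ \Delta\pi_k&=\eta\Big[\sum_{f\text{ of }v}\beta_f\big(z_{kf}-\pi_k\big)+\alpha\big(|v|^{-1}-\pi_k\big)\Big].\end{aligned}\tag7$$

Here $j$ is a synapse of $k\in v$, $z_{kf}$ indicates that $k$ fired spike $f$, and $\alpha>0$ is an arbitrarily weak decay.

To first order in $\eta$, a spike contributes $\eta\beta_f(y_je^{-w_j}-1)$ to $w_j$ and $\eta\beta_f(z_{kf}e^{-w_{k0}}-1)$ to $w_{k0}$. These are the rules in Eqs. (18) and (7) of [1], multiplied by the credit.

**In a single circuit, no backward pass is needed.** Fix a parameter. Let $\psi_f$ be the term that multiplies $\beta_f$ in (7), with $\psi_f=0$ if spike $f$ does not occur in the sum. Then $\sum_f\beta_f\psi_f=\sum_fd_f$, where

$$d_f=(1-e^{-J})\Big(\psi_f-\sum_{t_{f'}<t_f}\kappa(t_f-t_{f'})\,d_{f'}\Big).\tag8$$

Each output spike thus triggers ordinary STDP and erases a fraction of the recent changes. "Recent" is measured by the IPSP shape itself. The synapse needs only its own signals and the spike times of the common inhibition.

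**In a sum-product network, one gating signal per module suffices.** A spike of module $v$ that is followed by $r$ further spikes of $v$ has credit $\beta_f=G_v(1-e^{-J})e^{-Jr}$. The gate is $G_o=1$ for the output. For any other module $c$, the gate $G_c$ is the total credit of the neurons that have $c$ as a source.

The objective is

$$L(\theta)=E_{\mathbf y}F(\mathbf y)+\alpha\sum_jm_j(\log\mu_j-\mu_j+1)+\alpha\sum_v\frac1{|v|}\sum_{k\in v}\log\pi_k.$$

For rectangular potentials, the first term is the expected log-likelihood up to a constant.

Index all parameters by $p$, put $m_p=1$ for the priors, and let $M=\sum_pm_p$. Let $h(\theta)$ be the gradient of $L$, among normalized priors, for the inner product $\langle a,b\rangle_\theta=\sum_pm_pa_pb_p/\theta_p$.

**Theorem 2.** *Assume (A1)–(A3). Let the episodes be independent and identically distributed, with an otherwise arbitrary law under which all $y_j(t)\le B$. Take any positive initial parameters with normalized priors, and enlarge $B\ge1$ to bound them too. Let $\gamma$ be the smallest of the initial parameters and the numbers $\alpha/((n+\alpha)|v|)$. Let all learning rates be at most $1/(n+\alpha)$.*

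**(a)** *For constant $\eta$ and $J$, after $\ell$ episodes,*

$$\frac1\ell\sum_{l<\ell}E\|h(\theta_l)\|_{\theta_l}^2\le C\Big(\frac1{\eta\ell}+\eta+J\Big),$$

*where $C$ is bounded by a polynomial in $n,M,B,\alpha$ and $1/\gamma$.*

**(b)** *If $\sum\eta_l=\infty$, $\sum\eta_l^2<\infty$ and $\sum\eta_lJ_l<\infty$, then with probability one $L(\theta_l)$ converges and $\theta_l$ converges to the set of stationary points of $L$.*

No condition ties the output rate to the input. A well-matched pattern may evoke many spikes, but the read-out accepts only one for each event.

### The role of the inhibition

**Uncorrected STDP can have no stable equilibrium.** Take one neuron and a wave that travels around a ring of input lines $\vartheta$, so that $y(\vartheta,t)=f(t-\vartheta)$. Let $f$ be smooth, positive and $2\pi$-periodic with mean one. Write $\langle\cdot\rangle$ for an average over one period.

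The deterministic rate equations, with $R$ in the role of $Jr$ and input strength $A>0$, are

$$u=A\big\langle f(t-\vartheta)\log\mu(\vartheta)-\mu(\vartheta)+1\big\rangle_\vartheta,\qquad R=ge^{u-I},\qquad I=\kappa*R.$$

We take $g$ constant and $R$ continuous and periodic. Without credits or decay, the drift of $\mu(\vartheta)$ is $\langle R(t)(f(t-\vartheta)-\mu(\vartheta))\rangle_t$.

**Proposition 3.** *Suppose that $\kappa(0+)=1$ and that $\kappa$ is strictly decreasing on some interval. The only equilibrium of this drift is the unselective one, $\mu\equiv1$. It is linearly unstable if $g\int\kappa\le\frac12$ and $A|\hat f|^2>\frac32$, where $\hat f=\langle f(x)e^{-ix}\rangle$.*

This confirms, at the level of rate equations, the concern in [1] that input-dependent firing can prevent convergence.

**Normalized sample codes can need exponentially many spikes.** Let a binary cause have a uniform prior and $2m$ conditionally independent binary observations, each with log-likelihood ratio $\pm1$. Two modules see $m$ observations each. As in the code of [1], each emits independent samples of its own posterior, at times that do not depend on the input.

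**Proposition 4.** *Let $m\ge2$. Suppose that a receiver reads at most $q$ of these spikes and, for every input, outputs a sample within total variation $1/10$ of the posterior given all observations. Then $q\ge e^{m-2}/2$.*

The corresponding sum-product network has five modules and $n=3$. Taking $H_v(T)$ proportional to $m$ makes its background branches negligible, and the bound (6) is then linear in $m$.

## Discussion

The dependence of the firing rate on the input appears in [1] as a bias to be removed. In our model it is the message that modules exchange. Its effect on learning is corrected at the synapse.

Several restrictions remain:

- Inhibition has no delay, and neurons have no refractory period.
- Learning is analyzed over independent episodes, although no segmentation is needed within an episode.
- The weights between modules are fixed at $J$. The priors select among the wired combinations.
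- We give local forms of the credit for single circuits and sum-product networks. For general recurrent networks we only have the backward pass.
- For decaying potentials, the variational gap $\log\Lambda-F$ need not be small.

### Prior related work

The plasticity rules come from [1], and their use with Poisson input models from [3]. Kappel et al. [4] approximate hidden Markov model learning by forward sampling in a WTA circuit, and correct the approximation by rejection sampling. Hierarchies of WTA circuits have been treated by mean-field methods [5,6], and soft inhibition by an approximate noisy-OR model [7].

Neural sampling [8,9] covers more general graphical models than ours, but it relies on the mixing of a Markov chain. Huang and Rao [10] implement a particle filter. The idea that spikes signal increments of log-evidence appears in work of Denève [11] and of Boerlin and Denève [12]. To our knowledge, none of these works contains the identity (5), or a polynomial spike bound for posterior sampling in these models that holds for every input.

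We borrow several mathematical ideas:

- The unbiased logarithmic counter is due to Morris [13].
- The forward recursion is that of hard rods in an external field [14].
- Lemma 2 combines Horvitz–Thompson weighting [15] with the Jensen argument of variational sequential Monte Carlo [16,17].
- Eq. (4) is a soft Bellman recursion of the kind used for maximum causal entropy [18].
- The gates reproduce the backward pass of EM in sum-product networks [19], and Eq. (8) is a form of forward-only smoothing [20].

The drift behind Proposition 3 is related to the known tuning of STDP to early spikes [21].

### Experimentally testable predictions of the proposed model

The total spike count of a circuit should grow linearly with the log-likelihood of a stimulus under its learned model, with a slope inversely proportional to the IPSP amplitude. Freshly induced plasticity should be partly undone by later spikes of neighboring cells in the same circuit. The time window for this erasure should match the shape of their shared inhibition.

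## Methods

### Details to the generative model

**Existence.** On a time interval of length $s_0$, neurons with $S_k\ge s_0$ read their sources only before that interval. By (A3), the remaining source connections form an acyclic graph. We can therefore treat the modules one after another, interval by interval. This *stepwise construction* shows three things:

- The network fires finitely many spikes almost surely, because each module has bounded rates given the spike trains already constructed.
- Eq. (4) has a unique bounded solution.
- Functions that equal 1 for $t\le0$ and satisfy (4) with "$\ge$" dominate this solution.

By (A2), all events of one module in an explanation lie on a single branch. By (A3), they are at least $s_0$ apart. This gives the stated bound on $n$.

**Weights of explanations.** Let $d\xi$ be counting measure on trees labelled by neurons, times Lebesgue measure on the variables $U$ and on the allowed event times. We allow only times at which the corresponding $\rho_v$ is positive. The symbols $\prod_\xi$ and $\sum_\xi$ run over the events of $\xi$.

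Call a bounded function $\zeta_k(s,U)$ *centred* if $E_U\zeta_k(s,U)=0$. If each $U$ is drawn fresh after its $(k,s)$, as under $P$ and in the read-out, then

$$E\sum_\xi\zeta=0\quad\text{for every centred }\zeta.\tag9$$

Define the measure $W_\zeta(d\xi)=\prod_\xi(Ze^\zeta)\,d\xi$.

By (A1), the windows of an event lie in $[s-S_k,s)$, and they are disjoint on each line. Its descendants affect only earlier times. By (A2), different branches affect different lines. The likelihood ratio given $\xi$ is therefore a product of Poisson likelihood ratios $\Lambda_k(s,U)$, one for each event. A lag $x$ belongs to the window of synapse $j$ with probability $K_j(x)$, so

$$E_U\log\Lambda_k(s,U)=u_k(s)-w_{k0}.$$

In the prior, each call $(v,t)$ contributes $e^{-H_v(t)}$, and each event contributes $\rho_v(s)e^{H_v(s)}\pi_k$. Prior times likelihood ratio thus equals $e^{-H}\prod_\xi\omega$, where

$$\omega_k(s,U)=\rho_v(s)\,\pi_k\,\Lambda_k(s,U)\exp\Big(H_v(s)-\sum_cH_c(s-S_k(U))\Big).$$

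By the choice of the gains, $E_U\log\omega_k=\log Z_k$. Hence $\omega=Ze^{\zeta^*}$ with $\zeta^*$ centred. The measure $W_{\zeta^*}$ has mass $e^H\Lambda$, and normalizing it gives the posterior.

**A telescoping identity.** For bounded functions $G_v\ge1$, define the centred function

$$\zeta^G_k(s,U)=\sum_{c\in\mathrm{ch}(k)}\Big[E_{U'}\log G_c(s-S_k(U'))-\log G_c(s-S_k(U))\Big].$$

Suppose that a procedure answers a call $(v,t)$ with nothing with probability $1/G_v(t)$, and with $(k,s)$ with density

$$a_k(s)\exp\Big(\sum_cE_U\log G_c(s-S_k)\Big)\Big/G_v(t),$$

and that it then draws $U$. Every call except the first is made by an event, and its denominator can be absorbed into $\zeta^G$ of that event. So the density of $\xi$ is

$$G_o(T)^{-1}\prod_\xi a\,e^{\zeta^G}.\tag{10}$$

For a bounded function $\delta_k(s)$, let $Y^\delta$ solve (4) with $Z$ replaced by $Ze^\delta$, and let $P^\delta$ be the corresponding law. Put

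$$\Phi(\delta)=\log Y^\delta_o(T),\qquad\zeta^\delta=\zeta^{Y^\delta},\qquad D_\delta=\sum_\xi\delta.$$

By (10),

$$P^\delta=e^{D_\delta-\Phi(\delta)}\,W_{\zeta^\delta}.\tag{11}$$

In particular $P=P^0$ and $F=\Phi(0)-H$.

**Lemma 1.** $\;\Phi(0)+E_PD_\delta\le\Phi(\delta)\le\Phi(0)+\log E_Pe^{D_\delta}$.

*Proof.* By (11), Jensen's inequality and (9),

$$e^{\Phi(\delta)-\Phi(0)}=E_P\exp\Big(D_\delta+\sum_\xi(\zeta^\delta-\zeta^0)\Big)\ge e^{E_PD_\delta}.$$

In the same way,

$$E_Pe^{D_\delta}=e^{\Phi(\delta)-\Phi(0)}\,E_{P^\delta}\exp\sum_\xi(\zeta^0-\zeta^\delta)\ge e^{\Phi(\delta)-\Phi(0)}.\qquad\square$$

Since $|D_\delta|\le n\|\delta\|_\infty$, it follows that

$$|\Phi(\delta)-\Phi(0)|\le n\|\delta\|_\infty,\qquad\Phi(\delta)=\Phi(0)+E_PD_\delta+O(n^2\|\delta\|_\infty^2).\tag{12}$$

These statements, and Lemma 2 below, remain true with any call $(v,t)$ in place of $(o,T)$.

### Details to Spike-based Bayesian computation

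**Lemma 2.** *For every bounded measurable function $\varphi$ of explanations,*

$$J\,EN_o(T)+E_Q\varphi\le\Phi(0)+\log E_Pe^\varphi.$$

*Proof.* Condition on the spike trains, and put $X_v=e^{JN_v}$. A call $(v,t)$ of the read-out returns nothing with probability $1/X_v(t)$. It returns a given spike of neuron $k$ at time $s<t$ with probability

$$(1-e^{-J})\,e^{-J(N_v(t)-N_v(s)-1)}=\frac{(e^J-1)X_v(s)}{X_v(t)}.$$

Eq. (3) says that

$$(e^J-1)X_v(s)=\frac{Z_k(s)}{r_k(s)}\exp\Big(\sum_cE_U\log X_c(s-S_k)\Big).$$

So (10) applies with $G=X$ and $a=Z/r$. The reference measure $d\hat\xi$ now sums over actual spikes instead of integrating over times.

Let $\hat Q$ be the conditional law of the read-out, and define

$$\hat W=\int e^\varphi\prod_\xi\frac{Ze^{\zeta^0}}{r}\,d\hat\xi=X_o(T)\,E_{\hat Q}\exp\Big(\varphi+\sum_\xi(\zeta^0-\zeta^X)\Big).\tag{13}$$

Jensen's inequality and (9) give $\log\hat W\ge JN_o(T)+E_{\hat Q}\varphi$. Averaging over the spike trains and using Jensen's inequality again,

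$$J\,EN_o(T)+E_Q\varphi\le\log E\hat W.$$

It remains to compute $E\hat W$. For a nonnegative predictable process $\chi$, the compensation formula [22] states that

$$E\sum_{f\text{ of }k}\chi(t_f)=E\int\chi\,r_k\,dt.$$

Fix neurons $k_1,\dots,k_b$, and a nonnegative measurable function $\chi$ of times $t_1<\dots<t_b$ at which these neurons can fire. Sum $\chi/\prod_ir_{k_i}(t_i)$ over all such tuples of spikes. The inner sum over the first $b-1$ spikes is a predictable function of $t_b$. In expectation, the outer sum therefore becomes an integral, and $r_{k_b}$ cancels. Repeating this step gives

$$E\sum\frac{\chi(t_1,\dots,t_b)}{\prod_ir_{k_i}(t_i)}=\int\chi\,dt_1\cdots dt_b.\tag{14}$$

The events of an explanation use distinct spikes. Along a branch their times strictly decrease, and on different branches their modules differ by (A2). Almost surely, distinct spikes have distinct times.

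We can thus fix the tree and the variables $U$, split according to the temporal order of the events, and apply (14). Integrating over the variables $U$ and summing over trees gives

$$E\hat W=\int e^\varphi\,dW_{\zeta^0}=e^{\Phi(0)}E_Pe^\varphi.\qquad\square\tag{15}$$

**Proof of Theorem 1.** With $\varphi=0$, Lemma 2 gives $J\,EN_o(T)\le\Phi(0)$. Applied to other calls, it shows that every $x_v(t)=J\,EN_v(t)$ is finite.

The function $x_v$ is absolutely continuous, with derivative $J\sum_{k\in v}Er_k$. The exponent in (3) is linear in the counts, so Jensen's inequality gives, for almost every $t$,

$$\frac d{dt}e^{x_v(t)}\ge\frac J{e^J-1}\sum_{k\in v}Z_k(t)\exp\Big(\sum_cE_Ux_c(t-S_k)\Big).$$

The prefactor is $e^{-\varepsilon}$. By the stepwise comparison, $e^{x_v}\ge Y_v^\delta$ for the constant function $\delta=-\varepsilon$. Lemma 1 now yields

$$J\,EN_o(T)\ge\Phi(-\varepsilon)\ge\Phi(0)-\bar n\varepsilon.\tag{16}$$

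By (11) and (9),

$$\mathrm{KL}(P\,\|\,\text{posterior})=E_P\sum_\xi(\zeta^0-\zeta^*)+H+\log\Lambda-\Phi(0)=\log\Lambda-F.$$

This is nonnegative, which completes (a) and proves the second claim of (b).

The Donsker–Varadhan formula [23] states that

$$\mathrm{KL}(Q\|P)=\sup_\varphi\big(E_Q\varphi-\log E_Pe^\varphi\big),$$

with the supremum over bounded measurable $\varphi$. By Lemma 2 and (16), the supremum is at most $\Phi(0)-J\,EN_o(T)\le\bar n\varepsilon$. This proves (b).

For rectangular potentials, no duration or window depends on $U$, so $\zeta^*=\zeta^0=\zeta^X=0$. Thus $P$ is the posterior and $F=\log\Lambda$. For $\varphi=0$, Eq. (13) reads $\hat W=X_o(T)$, and (15) becomes (5). $\square$

### Details to Proof of convergence

Both rules in (7) have the form $\theta_p\leftarrow\theta_p+\eta\hat h_p$, with

$$\hat h_p=E_{\hat Q}\Psi_p+\alpha(\theta_p^0-\theta_p),\qquad\Psi_p(\xi)=\sum(y_p-\theta_p).$$

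For a synapse, the sum runs over the events of its neuron, $y_p=y_j(s)$ and $\theta^0_p=1$. For a prior, the sum runs over the events of its module, $y_p$ indicates the neuron, and $\theta^0_p=1/|v|$.

**The parameters stay bounded.** Let $\Theta$ be the set of parameters in $[\gamma,B]$ with normalized priors. The credits sum to at most $n$. Hence the new $\theta_p$ is a convex combination of $\theta_p$ and

$$\frac{\sum\beta_fy_p+\alpha\theta_p^0}{\sum\beta_f+\alpha}\in[\gamma,B].$$

The changes of the priors in each module sum to zero. So $\Theta$ is invariant, and on it $|\Psi_p|\le nB$ and $|\hat h_p|\le(n+\alpha)B$.

**The gradient.** Passing from $\theta$ to $\theta+a\in\Theta$ changes $u_k(s)$ by

$$\delta_k(s)=\log\Big(1+\frac{a_k}{\pi_k}\Big)+\sum_{j\text{ on }k}m_j\Big[y_j(s)\log\Big(1+\frac{a_j}{\mu_j}\Big)-a_j\Big].$$

Insert this into (12), and use $\sum_{k\in v}a_k=0$. This shows that $L$ is differentiable, with

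$$h_p=E_{\mathbf y}E_P\Psi_p+\alpha(\theta_p^0-\theta_p).$$

On $\Theta$ we have $\log(1+a_p/\theta_p)\ge a_p/\theta_p-a_p^2/(2\gamma^2)$. The lower bound of Lemma 1 therefore gives

$$L(\theta+a)\ge L(\theta)+\langle h,a\rangle_\theta-\frac{nB+\alpha}{2\gamma^2}\sum_pm_pa_p^2.\tag{17}$$

By (12), the oscillation of $L$ on $\Theta$ is at most $(n+\alpha)MB(1+\log(B/\gamma))$.

Applying (12) to all calls shows that the density (11) changes by a factor $e^{O(\|\delta\|_\infty)}$, uniformly in $\mathbf y$ and $\xi$. Hence $h$ is Lipschitz on $\Theta$.

**The bias.** Write $E[\hat h\mid\theta]=h+b$. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. Together with Theorem 1(b), it gives

$$|b_p|\le nB\sqrt{2nJ},\qquad\text{so}\qquad\|b\|_\theta^2\le 2Mn^3B^2J/\gamma.$$

Now use (17) and $\langle h,h+b\rangle_\theta\ge\frac12\|h\|_\theta^2-\frac12\|b\|_\theta^2$. We obtain

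$$E[L(\theta_{l+1})\mid\theta_l]\ge L(\theta_l)+\frac{\eta_l}2\|h(\theta_l)\|_{\theta_l}^2-C_1\eta_lJ_l-C_2\eta_l^2,\tag{18}$$

where

$$C_1=\frac{Mn^3B^2}{\gamma},\qquad C_2=\frac{M(nB+\alpha)(n+\alpha)^2B^2}{2\gamma^2}.$$

Summing (18) over episodes proves part (a).

For part (b), we use the Robbins–Siegmund theorem [24]. It concerns nonnegative adapted sequences with $E[V_{l+1}\mid\mathcal F_l]\le V_l-a_l+c_l$ and $\sum c_l<\infty$. It states that $V_l$ converges and $\sum a_l<\infty$ almost surely.

With $V_l=\max_\Theta L-L(\theta_l)$, we conclude that $L(\theta_l)$ converges and that $\sum\eta_l\|h(\theta_l)\|^2<\infty$. Since $\sum\eta_l=\infty$, this gives $\liminf\|h(\theta_l)\|=0$.

The norm $\|h(\theta_l)\|$ changes by $O(\eta_l)$ in each episode. For $c>0$, every sufficiently late rise from below $c$ to above $2c$ therefore adds a fixed positive amount to $\sum\eta_l\|h(\theta_l)\|^2$. Only finitely many such rises can occur, so $h(\theta_l)\to0$. Compactness of $\Theta$ and continuity of $h$ complete the proof of Theorem 2. $\square$

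### Details to the local forms of the credit

In a single circuit, condition on the spike train. Let $\Gamma(t)$ be the expected sum of $\psi_f$ over the spikes accepted by a read-out that starts at time $t$. This is a left-continuous step function, with $\Gamma(t)=0$ for $t\le0$ and $\Gamma(T)=\sum_f\beta_f\psi_f$.

A read-out that starts just after $t_f$ either accepts this spike or skips it. Hence

$$\Gamma(t_f+)=(1-e^{-J})\big(\psi_f+E_U\Gamma(t_f-S)\big)+e^{-J}\Gamma(t_f).$$

Let $d_f$ denote the jump of $\Gamma$ at $t_f$. Since

$$\Gamma(t_f)-E_U\Gamma(t_f-S)=\sum_{t_{f'}<t_f}\kappa(t_f-t_{f'})\,d_{f'},$$

we obtain (8).

In a sum-product network, each module is called at most once, and only after its slot has ended. The gate $G_v$ is the probability that this call occurs. The stated credits follow from the definition of the read-out.

### Details to Role of the Inhibition

**Proof of Proposition 3.** At an equilibrium,

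$$\mu(\vartheta)=\frac{\langle R(t)f(t-\vartheta)\rangle_t}{\langle R\rangle},$$

so $\mu$ is smooth and positive. Differentiating this identity in $\vartheta$ gives

$$\langle R\dot u\rangle=-A\langle R\rangle\langle\mu'\log\mu\rangle_\vartheta=0.$$

Since $\dot R=R(\dot u-\dot I)$ has mean zero, also $\langle R\dot I\rangle=0$. But $\dot I(t)=R(t)-E_UR(t-S)$, and so

$$\langle R\dot I\rangle=\tfrac12E_U\big\langle(R(t)-R(t-S))^2\big\rangle.$$

Thus $R$ is invariant under every shift in the support of $S$. That support contains an interval, so $R$ is constant and $\mu\equiv1$.

At this equilibrium the rate is a constant $R_0\le g$. A perturbation $e^{i\vartheta}$ of $\mu$ changes $u$ by $A\hat fe^{it}$. It therefore changes $R$ by

$$\frac{R_0A\hat fe^{it}}{1+R_0\hat\kappa},\qquad\text{where }\hat\kappa=\int\kappa(x)e^{-ix}dx.$$

The linearized drift thus has the eigenvalue

$$R_0\Big(\frac{A|\hat f|^2}{1+R_0\hat\kappa}-1\Big).$$

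Since $|R_0\hat\kappa|\le\frac12$, the real part of $1/(1+R_0\hat\kappa)$ is at least $\frac23$. The eigenvalue therefore has positive real part. $\square$

**Proof of Proposition 4.** Consider two inputs for which the modules have log-likelihood ratios $(m,-(m-2))$ and $(m-2,-m)$. The two target posteriors differ by $\tanh1>0.76$ in total variation. So the receiver's outputs must differ by more than $\frac12$.

Each spike can be coupled to agree under the two inputs, except with probability at most $e^{-(m-2)}$. The outputs therefore differ by at most $qe^{-(m-2)}$. $\square$
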